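# Beyond the Weight Gradient: What Inputs and Output Gradients Are Worth to an Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Most optimizers for neural networks, and the classical lower bounds for them, assume that a training step reveals only the loss and the weight gradient. Backpropagation reveals more. The gradient of a linear layer is a product of its input and its output gradient, and the recent optimizer IO-Adam tracks these factors separately. We study how much this access can be worth.

For a layer with $k$ bounded outputs and unknown smooth convex per-sample losses, we show that $T$ ordinary forward and backward passes suffice for error $\tilde O(k^5/T^3)$. The bound does not depend on the input dimension, the batch size or the conditioning of the data. It improves on the $O(1/T^2)$ rate of accelerated gradient descent, and the exponent $3$ is optimal already for $k=O(\log T)$. We also show that neither factor can be dropped. With one output, polylogarithmically many passes suffice when both factors are seen, while polynomially many are necessary when either is hidden.

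## 1. Introduction

Progress in training neural networks has come largely from better ways of processing gradients. Momentum accelerates gradient descent (Nesterov, 1983), Adam rescales its coordinates (Kingma & Ba, 2015), and Adafactor compresses the resulting state (Shazeer & Stern, 2018). All of these methods receive the weight gradient as a finished object. The theory of first-order optimization makes the same assumption, and under it the rate $1/T^2$ is optimal for general smooth convex functions in high dimension (Nemirovski & Yudin, 1983).

Chen, Huo and Yan (2026) step outside this model. Their optimizer, IO-Adam, reads the input and the output gradient of a layer before they are multiplied. They use the two factors to imitate Adam with less memory, and their analysis aims to recover Adam's regret bound. This leaves a more basic question: does the multiplication destroy information that would make training faster?

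We show that it does, and we find the best dimension-free rate available to an optimizer that sees what backpropagation computes for each sample. Each sample has its own low-dimensional loss, and a cutting-plane model of that loss needs few corrections. The difficulty is that all samples share one weight matrix. They cannot be queried independently, and correcting one model can move another sample to a place where its model is wrong. We prove that such disturbances rarely cause any error in a weighted average of the iterates.

**Our contributions are:**

- We prove the rate $\tilde O(k^5/T^3)$ for smooth convex losses, assuming nothing about higher derivatives. If offsets may be added to the layer's outputs, an explicit algorithm attains it.
- We prove an $\Omega(1/T^3)$ lower bound for all randomized optimizers, with or without offsets.
- We prove an exponential separation from optimizers that miss either factor. It persists when the inputs are known and the output gradients are available through finite-precision sums, as in IO-Adam.

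## 2. Related Works

**Optimizers that use the two factors.** K-FAC (Martens & Grosse, 2015) builds a preconditioner from the covariances of inputs and output gradients, and IO-Adam uses their coordinatewise second moments. These are particular update rules. We study the best rule with such access, as summarized in Table 1.

*Table 1.* Comparison between oracles, for $B$ samples with $d$ input features.

| Seen besides the loss and weight gradient | One output: passes for error $\varepsilon$ | $k$ outputs: error after $T$ passes |
|---|---|---|
| Output gradients and sample losses | $\Omega(d)$ at constant $\varepsilon$ | No dimension-free rate |
| Inputs | $\varepsilon^{-\Omega(1)}$, with $B=\varepsilon^{-O(1)}$ | $O(1/T^2)$ (Nesterov, 1983) |
| Both | $O(\log\frac1\varepsilon\log\frac B\varepsilon)$ | $\tilde O(k^5/T^3)$, and $\Omega(1/T^3)$ for $k=O(\log T)$ |

**Faster rates from structure.** Keeping a separate model of each summand goes back to partitioned quasi-Newton methods (Griewank & Toint, 1982) and multicut methods (Birge & Louveaux, 1988). The closest complexity result is by Dong et al. (2022). They combine cutting planes with interior-point steps and use a number of individual subgradient queries nearly linear in the total dimension of the summands. We count passes at a shared weight matrix, and our bound is independent of the number of summands. Jiang and Mokhtari (2023) obtain $\tilde O(\sqrt D/T^{2.5})$ from gradients alone, with dependence on the number $D$ of parameters.

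**Lower bounds.** Braverman et al. (2020) show that linear regression needs $\Omega(d)$ gradients, and Proposition 3.5 is a simple variant of this fact. Such bounds rely on hiding the inputs. Theorems 3.2 and 3.6 allow known inputs. They build on the hidden chains of Nemirovski (1994), and on pointer chasing and polynomial designs (Nisan & Wigderson, 1993; 1994).

**Borrowed techniques.** The reduction to a Bayesian problem follows Bubeck et al. (2015). Our potential is a centered form of the inscribed ellipsoid of Tarasov et al. (1988), and Cauchy combinations come from sketching (Indyk, 2006). The explicit algorithm solves an expected variational inequality in the sense of Zhang et al. (2025). Proposition 3.4 adapts classical scaling for separable convex programs (Hochbaum & Shanthikumar, 1990).

## 3. Reducing Passes by Keeping the Two Factors Apart

### 3.1. Preliminaries

Consider a layer $W\in\mathbb R^{k\times d}$ with inputs $X=(x_1,\dots,x_B)$ and loss

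$$\mathcal L(W)=\frac1B\sum_{i=1}^B\varphi_i(Wx_i),\qquad \nabla\mathcal L(W)=\frac1B\sum_{i=1}^B\nabla\varphi_i(Wx_i)\,x_i^\top .$$

We write $|\cdot|$ for the Euclidean norm and make two assumptions.

1. Each $\varphi_i:\mathbb R^k\to\mathbb R$ is convex, has a $1$-Lipschitz gradient, and satisfies $|\nabla\varphi_i(0)|\le1$. These functions are unknown.
2. The feasible set $\mathcal W$ is compact and convex, and $|Wx_i|\le1$ for all $W\in\mathcal W$ and all $i$.

A *pass* may be made at any matrix $W$. It reveals $\mathcal L(W)$ and $\nabla\mathcal L(W)$. An *IO optimizer* also sees $X$, the output gradients $\nabla\varphi_i(Wx_i)$, and the sample losses $\varphi_i(Wx_i)$. Unless stated otherwise, an optimizer knows $\mathcal W$ and returns some $\hat W\in\mathcal W$. Its *error* is $\mathcal L(\hat W)-\min_{\mathcal W}\mathcal L$. Optimizers may be randomized, and only passes are counted.

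In the seminorm $(\frac1B\sum_i|Wx_i|^2)^{1/2}$, the loss is $1$-smooth and $\mathcal W$ has diameter at most $2$. Accelerated gradient descent on whitened inputs therefore has error $O(1/T^2)$. This is the baseline.

### 3.2. The Optimal Rate

**Theorem 3.1 (Upper bound).** *For every $X$, $\mathcal W$ and $T\ge2$, there is an IO optimizer that makes at most $T$ passes and, for all losses, has expected error at most*

$$C\,\frac{k^5\log^{10}T}{T^3},$$

*where $C$ is a universal constant.*

By the minimax theorem, we may assume that the losses come from a known prior. The optimizer then probes around the posterior mean of the solution and returns an average of these means. For each sample, only $\tilde O(k)$ rounds reveal a substantial mistake. Every other round certifies some slack in the epigraph of that sample's loss. Since posterior means form a martingale, they rarely jump far enough to exhaust the accumulated slack. The proof is in Appendix A.

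**Theorem 3.2 (Lower bound).** *For every $T\ge2$, there are $X$ and $\mathcal W$ with $k=O(\log T)$ and $B=d=O(T^3)$ such that every IO optimizer making $T$ passes has expected error at least $c/T^3$ for some losses. Here $c>0$ is universal.*

The proof is in Appendix B.

**Remark.** Our upper bounds use only that the argument of $\varphi_i$ is a known linear function of $W$. They therefore cover a hidden layer of a linearized network. There the argument is $J_iWx_i$, and $k$ backward passes reveal the Jacobians $J_i$. In that setting $k$ is the number of logits, whatever the width of the layer.

### 3.3. An Explicit Algorithm with Output Offsets

The optimizer of Theorem 3.1 solves a very large finite game. This can be avoided if the optimizer may add an offset of its choice to each output $Wx_i$ before the loss is evaluated.

**Theorem 3.3.** *With offsets, the bound of Theorem 3.1 holds with $k^{4.5}$ in place of $k^5$, for an explicit algorithm that solves $B\,T^{O(1)}$ convex programs. Each program either finds a largest ellipsoid in a polytope in $\mathbb R^{k+1}$, with its dual weights, or minimizes a convex quadratic subject to $W\in\mathcal W$ and linear constraints.*

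The proof is in Appendix A. The inputs in Theorem 3.2 are linearly independent, so that lower bound also applies with offsets.

### 3.4. The Difference between Seeing Both Factors and Seeing One

For a single output the gain is much larger.

**Proposition 3.4.** *If $k=1$ and $0<\varepsilon\le\frac12$, a deterministic optimizer that sees the inputs and output gradients reaches error $\varepsilon$ in $O(\log(1/\varepsilon)\log(B/\varepsilon))$ passes.*

Without the inputs, even constant accuracy is expensive.

**Proposition 3.5 (Inputs are necessary).** *Let $k=1$, $B=d$ and $2T+1\le d/2$. Consider an optimizer that sees everything except $X$ and $\mathcal W=\{w:\max_i|\langle w,x_i\rangle|\le1\}$, and may return any vector. On some instance, its error after $T$ passes is at least $1/16$ with probability at least $0.9$.*

Knowing the inputs in advance does not replace the output gradients, even if sums of them are supplied.

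**Theorem 3.6 (Output gradients are necessary).** *For every large $T$, there are $X$ and $\mathcal W$ with $k=1$, $d=O(T^3\log T)$ and $B=T^{O(1)}$, and an accuracy $\varepsilon=T^{-O(1)}$, with the following property. Suppose an optimizer knows $X$, and in each pass sees $\mathcal L$, $\nabla\mathcal L$, and $d$ sums*

$$\sum_i f_i\big(\varphi_i'(Wx_i)\big),\qquad f_i:\mathbb R\to\{0,\dots,2^d\},$$

*with functions $f_i$ of its choice. Then for some losses, its error after $T$ passes exceeds $\varepsilon$ with probability at least $1/2$.*

Proposition 3.4 solves the same instances in $O(\log^2T)$ passes. Theorem 3.6 covers full-batch IO-Adam, with any buffer size, when its squared output gradients are represented as $d$-bit fixed-point numbers. The proofs are in Appendices C and D.

## 4. Conclusion

Forming the weight gradient discards useful information. With the per-sample quantities of backpropagation, the optimal dimension-free rate for a smooth convex layer is $1/T^3$, up to logarithms and a polynomial in the number of outputs. For one output, hiding either factor causes an exponential slowdown.

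These results concern passes on convex problems. The algorithms keep state for each sample and are not proposed as practical optimizers. We have not determined the optimal power of $k$, or whether the inputs alone permit the rate $1/T^3$. It is also open whether that rate can be reached efficiently without offsets.

## Impact Statement

This work is theoretical, and we foresee no direct societal consequences.

## A. Proof for Theorems 3.1 and 3.3

Symbols are local to each appendix. Here $T$ counts *rounds* of $O(\log T)$ passes each, so it suffices to prove the bounds with $\log^7T$ in place of $\log^{10}T$. Put $n=k+1$ and $\eta=T^{-3}$.

One pass at $W=0$ lets us normalize $\varphi_i(0)=0$. Then $|\varphi_i|\le3/2$ on the unit ball, and every error is at most $3$. We may therefore assume $T\ge n$.

### A.1. One sample

Fix a sample and drop its index. A *cut at* $q\in[-2,2]^k$ is an affine function $a$ with

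$$a(y)\le\varphi(y)\le a(y)+\eta+|y-q|^2\qquad\text{on }[-2,2]^k. \tag{1}$$

The tangent at $q$ is a cut. Every cut is bounded by $O(k)$ on the cube, so its slope is $O(k)$. Define

$$K=\{(y,v)\in\mathbb R^n:v\ge\varphi(y)-2\eta\},$$

$$P_t=\{(y,v)\in[-2,2]^n:\ v\ge a(y)-\eta\text{ for all cuts }a\text{ found before round }t\}.$$

Call $(y,v)$ *admissible* in round $t$ if $|y|\le1$, $|v|\le3/2$, and $v\ge a(y)$ for all those cuts. If $W^*$ is a minimizer and $y^*=W^*x$, then $p^*=(y^*,\varphi(y^*))$ is always admissible.

Both algorithms choose an admissible point $p_t=(y_t,v_t)$ in round $t$, with $y_t=W_tx$ for a common $W_t\in\mathcal W$. They return $\bar W_T$, where bars denote averages with weights $s^2$:

$$A_t=\sum_{s\le t}s^2,\qquad(\bar y_t,\bar v_t)=\frac1{A_t}\sum_{s\le t}s^2p_s .$$

Set $p_{T+1}=p^*$ and $\Delta_t=p_{t+1}-p_t$.

Let $E_t$ be the origin-symmetric ellipsoid of largest volume with $p_t+E_t\subseteq P_t$, and let $\|\cdot\|_t$ be its norm. The polytope $P_t$ contains a ball of radius $\Omega(\eta/k)$ around $p_t$. Hence all values $\Phi_t=-\log\operatorname{vol}E_t$ lie in a fixed interval of length $\Lambda=O(k\log T)$, and we take $\Lambda\ge1$.

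In round $t$ the algorithm draws $\lceil48\log T\rceil$ independent *probes* $q\in\mathbb R^n$. A probe is *central* if $\|q-p_t\|_t\le1/4$. We record a cut at the first $k$ coordinates of each central probe, and a cut at $\bar y_t$. The round is *bad*, written $b_t=1$, if some central probe lies outside $P_{t+1}$; otherwise $b_t=0$. By (1), a central probe outside $K$ makes the round bad.

**Lemma A.1.** *There is a vector $g_t$, determined by $P_t$ and $p_t$, with $|g_t|\le T^{O(1)}$ and*

$$\|p-p_t\|_t\le2n-\langle g_t,p-p_t\rangle\quad\text{for all }p\in P_t, \tag{2}$$

$$b_t\le75\big(\Phi_{t+1}-\Phi_t-\langle g_t,\Delta_t\rangle\big). \tag{3}$$

*Proof.* Choose coordinates in which $p_t=0$ and $E_t$ is the unit ball. John's theorem for the symmetric body $P_t\cap(-P_t)$ gives unit vectors $u_j$ on its boundary and weights $c_j>0$ with $\sum c_ju_ju_j^\top=I$. In particular $\sum c_j=n$. After changing signs, each $u_j$ lies on the boundary of $P_t$, so $\langle u_j,\cdot\rangle\le1$ on $P_t$.

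Let $g_t=\sum c_ju_j$, viewed as a linear functional. The inscribed ball of radius $\Omega(\eta/k)$ bounds its norm in the original coordinates by $O(nk/\eta)$. For $p\in P_t$,

$$|p|\le\sum c_j|\langle u_j,p\rangle|\le\sum c_j(2-\langle u_j,p\rangle),$$

which is (2).

Now let $p=p_{t+1}$, and let $E_{t+1}$ be the image of the unit ball under a positive definite matrix $S$. Since $p+Su_j\in P_{t+1}\subseteq P_t$, the numbers $\sigma_j=1-\langle u_j,p+Su_j\rangle$ are nonnegative. The bracket in (3) equals

$$D=-\log\det S-\langle g_t,p\rangle=\sum c_j\sigma_j+(\operatorname{tr}S-n-\log\det S)\ge0 .$$

Suppose $D<1/75$. The inequality $\lambda-1-\log\lambda\ge\frac13\min\{(\lambda-1)^2,\frac14\}$ gives $\|S-I\|_F\le1/5$. With $\beta_j=\langle u_j,(I-S)u_j\rangle$, we have $p=\sum c_j(\beta_j-\sigma_j)u_j$ and

$$\Big|\sum c_j\beta_ju_j\Big|^2\le\sum c_j\beta_j^2\le\|S-I\|_F^2 .$$

Thus $|p|\le1/5+1/75<1/4$. So $p+E_{t+1}$ contains the ball of radius $1/4$ around the origin, and the round is not bad. ∎

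Let $N_t$ count the bad rounds before $t$. Put $\beta=1/(150\Lambda)$, and let $N=O(k\log^2T)$ be the least integer with $(1+\beta)^N\ge T^3$. Write $\omega_t=(1+\beta)^{\min(N_t,N)}$.

**Lemma A.2.** *On every run,*

$$T^3\,\mathbf 1[N_{T+1}\ge N]\le2-\frac1\Lambda\sum_{t\le T:\,N_t<N}\omega_t\langle g_t,\Delta_t\rangle . \tag{4}$$

*Proof.* All sums are over the initial segment of rounds with $N_t<N$. We have $\omega_{T+1}=1+\beta\sum\omega_tb_t$. Since $\omega_t$ is nondecreasing, summation by parts gives $\sum\omega_t(\Phi_{t+1}-\Phi_t)\le\Lambda\omega_{T+1}$. By (3),

$$\omega_{T+1}\le1+\frac{\omega_{T+1}}2-\frac1{2\Lambda}\sum\omega_t\langle g_t,\Delta_t\rangle .$$

Rearranging proves (4). ∎

Call round $s$ *usable* if it is not bad and

$$p_s+\frac{40N^2}{s}(p_t-p_s)\in K\qquad\text{for all }s\le t\le T .$$

**Lemma A.3.** *Suppose that fewer than $N$ rounds are bad, and that $p_t\in K$ in every other round. Let $U$ be the number of unusable rounds, or $1$ if there are none. Then*

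$$\varphi(\bar y_T)-\bar v_T\le2\eta+156\,NU/T^3 .$$

*Proof.* Let $V_t=A_t(\varphi(\bar y_t)-\bar v_t-2\eta)$, with $V_0=0$. If $p_t\in K$, convexity gives $V_t\le V_{t-1}$.

For any $t\ge2$, apply (1) to the cut $a$ at $\bar y_{t-1}$. Since $a(y_t)\le v_t$ and $|\bar y_t-\bar y_{t-1}|\le2t^2/A_t$,

$$A_t\varphi(\bar y_t)\le A_{t-1}\varphi(\bar y_{t-1})+t^2v_t+A_t\eta+4t^4/A_t .$$

As $t^3/3\le A_t\le T^3$, this gives $V_t\le V_{t-1}+13t$. The same bound holds for $t=1$. Hence

$$V_\tau\le13N\tau\qquad\text{for every }\tau. \tag{5}$$

We now find an early time $\tau$ after which bad rounds add no error. Give round $t$ the cost

$$c_t=2\cdot\mathbf 1[t\text{ unusable}]+(U/N)\,b_t .$$

The total cost is at most $3U$. Let $\tau$ minimize $t-\sum_{r\le t}c_r$ over $U\le t\le T$. Comparing with $t=U$ gives $\tau\le4U$. Comparing with $t>\tau$ gives $\sum_{\tau<r\le t}c_r\le t-\tau$.

Consider a bad round $t>\tau$. Then $t-\tau\ge U/N\ge\tau/(4N)$, so $t-\tau\ge t/(5N)$. Also, the number $j$ of usable rounds in $(\tau,t)$ is at least $(t-\tau)/2$. Their indices sum to at least

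$$j(\tau+j/2)\ge jt/4\ge t^2/(40N).$$

We can therefore split the weight $t^2$ of $p_t$ into pieces $m_{st}\le40Ns$, one for each such usable round $s$.

Pair the piece $m_{st}$ with weight $s^2/N$ of $p_s$. The mean of this pair is $p_s+\theta(p_t-p_s)$ with $0\le\theta\le40N^2/s$, so it lies in $K$. Each $s$ is used fewer than $N$ times, so its weight $s^2$ suffices. All remaining weight is on points of $K$.

Thus the weighted mean of $p_{\tau+1},\dots,p_T$ lies in $K$, if $\tau<T$. By convexity and (5), $V_T\le V_\tau\le52NU$. Divide by $A_T\ge T^3/3$. ∎

### A.2. Proof for Theorem 3.1

**Reduction to a prior.** Fix $X$ and $\mathcal W$, and restrict the optimizer as follows.

- A pass with $\max_i|Wx_i|>R$ is skipped.
- Any other pass is moved to a fixed finite set of matrices, changing each output by at most $\zeta$.
- Answers are rounded to multiples of $\zeta$.
- The returned matrix is rounded to a finite subset of $\mathcal W$, changing the loss by at most $\eta$.

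We choose $R\ge1$ below. For small enough $\zeta$, smoothness ensures that the rounded tangent, lowered by $\eta/2$, is a cut at the intended point.

There are now finitely many deterministic strategies. By the minimax theorem, it suffices to achieve the expected error bound for each finitely supported prior on the losses.

**The strategy.** Choose a minimizer $W^*$ for each instance in the prior, and put $\Theta^*=(W^*,(\varphi_i(W^*x_i))_i)$. Let $\mu_t$ and $\mathbb E_t$ denote the posterior and the conditional expectation at the start of round $t$. The algorithm takes $\Theta_t=\mathbb E_t\Theta^*$. For each sample this gives $p_t=\mathbb E_tp^*$, which is admissible. Each probe is

$$\Theta_t+\gamma\sum_\iota\mu_t(\iota)\,C_\iota\,(\Theta^*_\iota-\Theta_t),$$

where $\iota$ ranges over instances and the $C_\iota$ are fresh standard Cauchy variables. One pass at the weight part of this probe serves all samples.

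Fix a sample, and write its part of the probe as $p_t+\gamma\xi$. The function $h_t(u)=\mathbb E_t|\langle u,p^*-p_t\rangle|$ is the support function of a symmetric compact convex set $Z_t$. By stability of the Cauchy law, $\langle u,\xi\rangle$ is Cauchy with scale $h_t(u)$. These scales are bounded for unit $u$. So a large $R$, independent of the prior, makes the probability of skipping a probe at most $1/16$.

**Probes are usually central.** By (2), $\mathbb E_t\|p^*-p_t\|_t\le2n$. Work in coordinates where $E_t$ is the unit ball, and let $\theta$ be an independent standard Gaussian vector. For universal constants $C_1,C_2$,

$$\mathbb E_t|\xi|^{1/2}=C_1\mathbb E_t|\langle\theta,\xi\rangle|^{1/2}=C_2\,\mathbb E_\theta\,h_t(\theta)^{1/2}\le C_2\sqrt{2n}.$$

Take $\gamma=c/n$ for a small universal $c$. By Markov's inequality, a probe is central with probability at least $15/16$.

**Rounds that are not bad have slack.** Condition on the history and the true instance. If $p_t+\gamma Z_t\not\subseteq K$, some $u$ satisfies

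$$\sup_{p\in K}\langle u,p\rangle<\langle u,p_t\rangle+\gamma h_t(u).$$

We have $\langle u,\xi\rangle\ge h_t(u)$ with probability at least $1/4$. So each probe makes the round bad with probability at least $1/4-2/16=1/8$. By a union bound, outside an event of probability $T^{-3}$,

$$p_s+\gamma Z_s\subseteq K\qquad\text{for every round }s\text{ that is not bad}. \tag{6}$$

**Jumps rarely exceed the slack.** Let $\|\cdot\|_{Z_s}$ be the norm with unit ball $Z_s$ on its span, which contains $p^*-p_s$. By Auerbach's lemma, this space has a basis of unit vectors whose dual functionals $u_j$ satisfy $h_s(u_j)=1$. Therefore

$$\mathbb E_s\|p^*-p_s\|_{Z_s}\le\sum_jh_s(u_j)\le n .$$

For $t\ge s$, the nonnegative martingale $Q_{st}=\mathbb E_t\|p^*-p_s\|_{Z_s}$ dominates $\|p_t-p_s\|_{Z_s}$. Put $\rho_s=\gamma s/(40N^2)$. Under (6), a round $s$ that is not bad is usable unless $\max_tQ_{st}>\rho_s$. Lemma A.3 now gives

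$$\varphi(\bar y_T)-\bar v_T\le2\eta+\frac{156N}{T^3}\Big(N+\sum_{s\le T}\mathbf 1[\max_tQ_{st}>\rho_s]\Big)+3\cdot\mathbf 1[N_{T+1}\ge N]+3\cdot\mathbf 1[(6)\text{ fails}]. \tag{7}$$

By Doob's maximal inequality, the $s$-th indicator in the sum has expectation at most $n/\rho_s$. Since $\mathbb E_t\Delta_t=0$, (4) gives $\Pr(N_{T+1}\ge N)\le2T^{-3}$. So the expectation of (7) is

$$O\!\left(\frac{N^3n\log T}{\gamma T^3}\right)=O\!\left(\frac{k^5\log^7T}{T^3}\right).$$

Finally, $\mathbb E\bar v_T=\mathbb E\varphi(y^*)$. Averaging over the samples completes the proof. ∎

### A.3. Proof for Theorem 3.3

The instance is now fixed, and cuts are exact tangents. Offsets let us probe each sample separately.

In coordinates where $E_t$ is the unit ball, use the probes $p_t+\theta/4$, with $\theta$ uniform on $\{\pm n^{-1/2}\}^n$. For a unit vector $u$, the Paley–Zygmund inequality gives

$$\Pr\big(\langle u,\theta\rangle\ge1/(2\sqrt n)\big)\ge3/32 .$$

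Hence (6) holds outside an event of probability $T^{-3}$, with $Z_s=E_s$ and $\gamma=1/(8\sqrt n)$.

Redefine $Q_{st}=2n-\langle g_s,p_t-p_s\rangle$. By (2), it dominates $\|p_t-p_s\|_s$, so (7) still holds. Let $\sigma$ be the first $t\in[s,T]$ with $Q_{st}>\rho_s$, or $T+1$ if there is none. Then

$$\mathbf 1[\sigma\le T]\le\frac{Q_{s\sigma}}{\rho_s}=\frac1{\rho_s}\Big(2n-\sum_{s\le t<\sigma}\langle g_s,\Delta_t\rangle\Big).$$

Substituting this and (4) into (7) gives

$$\varphi(\bar y_T)-\bar v_T\le e+\sum_{t\le T}\langle H_t,\Delta_t\rangle,\qquad\mathbb Ee=O\big(k^{4.5}\log^7T/T^3\big).$$

Each vector $H_t$ is computed from $p_t$ and earlier rounds, and $|H_t|\le T^{O(1)}$. Set $H_0=0$ and

$$G_t=\frac{t^2}{A_T}(0,\dots,0,1)-H_t+H_{t-1}.$$

Summation by parts, using $p_{T+1}=p^*$, yields

$$\varphi(\bar y_T)-\varphi(y^*)\le e+\sum_{t\le T}\langle G_t,p_t-p^*\rangle. \tag{8}$$

It remains to choose the points $p_t$. The tuples $((Wx_i,v_i))_i$ with $W\in\mathcal W$ and all entries admissible form a compact convex set. It contains the target tuple, and its diameter is $O(1)$ in the inner product averaged over samples. On this set, $G_t$ is a known bounded vector field, which can be evaluated without a pass.

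Run $J$ steps of projected online gradient descent against this field, and select an iterate uniformly at random. For arbitrary vectors of norm at most $G$ on a set of diameter $D$, this method has regret $O(GD\sqrt J)$ (Zinkevich, 2003). With $J=T^{O(1)}$, the conditional expectation of $\langle G_t,p_t-p^*\rangle$, averaged over samples, is therefore at most $T^{-4}$.

Averaging (8) proves the error bound. Each inner step computes $B$ ellipsoids and one projection. ∎

## B. Proof for Theorem 3.2

**Construction.** Let $M=T+1$, and choose a prime $q\in[1000M,2000M]$. A *symbol* is a polynomial of degree at most $3$ over $\mathbb F_q$. There are $q^4$ symbols. The graph $S_a\subset\mathbb F_q^2$ of a symbol $a$ has $q$ points, and two distinct graphs share at most $3$. Choose unit vectors $\theta_a\in\mathbb R^{k'}$ with $|\langle\theta_a,\theta_b\rangle|\le1/8$ for $a\ne b$. Random vectors achieve this with $k'=O(\log q)$.

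Samples are indexed by $(t,j)\in[M]\times\mathbb F_q^2$. Their inputs are the standard basis vectors, so each output is a column of $W$. Write an output as $y=(y^0,y^1,y^2)\in\mathbb R\times\mathbb R^{k'}\times\mathbb R^{k'}$.

A *path* is a sequence of symbols $a=(a_0,\dots,a_M)$ with $a_0=0$. Let column $(t,j)$ of $W(a)$ be $\frac12(1,\theta_{a_{t-1}},\theta_{a_t})$ if $j\in S_{a_{t-1}}$, and zero otherwise. Let $\mathcal W$ be the convex hull of the matrices $W(a)$.

Draw a uniform secret path $a^*$, and define

$$\mathcal C=\{y:\max(|y^1|,|y^2|)\le y^0\},\qquad\ell_t(y)=4\langle\theta_{a^*_{t-1}},y^1\rangle-3y^0-\langle\theta_{a^*_t},y^2\rangle,$$

$$\varphi_{t,j}(y)=\tfrac12\operatorname{dist}\big(y,\ \mathcal C\cap\{\ell_t\le0\}\big)^2 .$$

These losses satisfy our assumptions, and $\mathcal L(W(a^*))=0$.

**Each pass reveals one symbol.** Let $z$ be the projection of $y$ onto $\mathcal C$. If $\ell_t(z)\le0$, the value and gradient of $\varphi_{t,j}$ at $y$ equal those of $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$.

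If $\ell_t(z)>0$, then $\langle\theta_{a^*_{t-1}},z^1\rangle>|z^1|/2$. For a given $z$, fewer than $8$ symbols satisfy this inequality. Indeed, the vectors of $r$ such symbols have a sum of norm greater than $r/2$ and at most $\sqrt{r+r^2/8}$.

Fix the optimizer's random seed. Consider a simulated run in which pass $s$ uses the true losses for $t\le s$, and $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ for $t>s$. Its query $s$ depends only on $a^*_0,\dots,a^*_{s-1}$. The simulated and true runs therefore differ with probability at most $7TMq^2/q^4<1/100$.

The simulated output $\hat W$ is independent of $a^*_M$. We may take it to lie in $\mathcal W$, since it does whenever the runs agree. Represent it, without using $a^*_M$, as the mean of $W(a)$ under a distribution on paths. Let $m_t$ be the mass of paths with $a_t=a^*_t$. Then $m_0=1$ and $\mathbb Em_M=q^{-4}$. So with probability at least $0.9$, the runs agree and $m_M\le1/2$.

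**Missing the path costs $\Omega(T^{-3})$.** Average $\ell_t$ over the $q$ columns $(t,j)$ with $j\in S_{a^*_{t-1}}$. There are two kinds of paths.

- A path with $a_{t-1}=a^*_{t-1}$ contributes at least $\frac7{16}\mathbf 1[a_t\ne a_t^*]$.
- Any other path is nonzero in at most $3$ of these columns, and contributes at least $-12/q$.

The average for $\hat W$ is thus at least $\frac7{16}(m_{t-1}-m_t)-12/q$. Summing over $t$ gives at least $\frac7{32}-\frac{12M}q>\frac15$.

Each $\ell_t$ has norm $\sqrt{26}<6$. So the average distance of these $Mq$ columns to their sets is at least $1/(30M)$. They form a fraction $1/q$ of the samples. By Jensen's inequality,

$$\mathcal L(\hat W)\ge\frac1{2q(30M)^2}=\Omega(T^{-3}).$$

Averaging over the seed and then fixing $a^*$ completes the proof. ∎

## C. Proof for Propositions 3.4 and 3.5

### C.1. Proof for Proposition 3.4

Let $r_i=\max_{w\in\mathcal W}|\langle w,x_i\rangle|\le1$, attained at $w^{(i)}$. Discard samples with $r_i=0$. Take $u=\sum_j\xi_jw^{(j)}$, with independent $\xi_j$ uniform on $[-1,1]$. Then $|\langle u,x_i\rangle|\le Br_i$, and $|\langle u,x_i\rangle|<r_i/(2B)$ has probability at most $1/(2B)$. We can therefore fix $u$ with

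$$r_i/(2B)\le|\langle u,x_i\rangle|\le Br_i\qquad\text{for all }i.$$

At the current $w\in\mathcal W$, make passes at $w\pm2^ju$ for all integers $j$ with $\varepsilon/(2B)\le2^j\le8B$. Around $y_i=\langle w,x_i\rangle$, these passes evaluate $\varphi_i'$ on a doubling grid of displacements. The smallest has size at most $\varepsilon$, and the largest has size at least $2r_i$.

For $0<|s|\le2r_i$, let $[s]$ be $s$ rounded away from zero to this grid, so that $|[s]|\le2|s|+\varepsilon$. Define a convex function by $\psi_i(0)=0$ and $\psi_i'(s)=\varphi_i'(y_i+[s])$. Since $\varphi_i'$ is monotone and $1$-Lipschitz, integration gives

$$\varphi_i(y_i+s)-\varphi_i(y_i)\le\psi_i(s)\le\tfrac12\big(\varphi_i(y_i+2s)-\varphi_i(y_i)\big)+\varepsilon|s| .$$

Let $w^+$ minimize $\sum_i\psi_i(\langle w^+-w,x_i\rangle)$ over $\mathcal W$. Comparing with $(w+w^*)/2$ shows that the error of $w^+$ is at most half the error of $w$, plus $\varepsilon$. After $\lceil\log_2(3/\varepsilon)\rceil$ repetitions the error is at most $3\varepsilon$. Rescale $\varepsilon$. ∎

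### C.2. Proof for Proposition 3.5

Let $G$ be a $d\times d$ standard Gaussian matrix with rows $g_i$. Set $x_i=R^ig_i$ for a large $R$, and $\varphi_i(y)=\frac12(y-1)^2$. The minimum loss is zero almost surely.

A pass can be computed from one right product $Gw$ and one left product $G^\top s$. After orthonormalizing and padding, the optimizer makes $T$ left queries and orthonormal right queries $q_1,\dots,q_{T+1}$ whose span contains its output $\hat w$. Given the history before $q_t$, the component of $Gq_t$ orthogonal to the earlier left queries is standard Gaussian.

Fix a set $I$ of $2T+1$ samples. Some unit vector supported on $I$ is orthogonal to those left queries and to $Gq_1,\dots,Gq_{t-1}$. So the distance of $(Gq_t)_I$ from the span of the earlier restricted columns is at least the absolute value of a standard Gaussian.

Take a union bound over $I$ and $t$. There is an $\eta>0$, depending only on $d$, such that with probability at least $0.9$ all these distances are at least $\eta$ and $\|G\|\le1/\eta$. The singular values of $((Gq_t)_I)_{t\le T+1}$ then have product at least $\eta^{T+1}$, and each is at most $1/\eta$. The smallest is thus at least $\eta^{2T+1}$, and

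$$|G\hat w|\le\eta^{-2T-2}\,|(G\hat w)_I|\qquad\text{for every }I. \tag{9}$$

Suppose $2T+2$ samples satisfy $|\langle\hat w,x_i\rangle-1|\le1/2$. Let $j$ be the smallest of their indices, and let $I$ contain the others. Then $|G\hat w|\ge R^{-j}/2$, while $|(G\hat w)_I|\le\frac32\sqrt d\,R^{-j-1}$. For large $R$ this contradicts (9). Hence at least half the samples have loss at least $1/8$. ∎

## D. Proof for Theorem 3.6

**Construction.** Let $M=T+1$, $N=T^9$ and $\gamma=1/(16M)$. Fix unit vectors $v_1,\dots,v_N\in\mathbb R^{d_0}$ with $|\langle v_a,v_b\rangle|\le\gamma$ for $a\ne b$, where $d_0=O(T^2\log T)$. The weights are $w=(w_1,\dots,w_M)$, and $\mathcal W$ is the product of $M$ unit balls in $\mathbb R^{d_0}$. Put $w_0=v_1$.

There is one sample for each $(t,a,b)\in[M]\times[N]^2$, so $B=MN^2$. Its loss is

$$\frac{m_{tab}}8\big(\langle v_a,w_{t-1}\rangle-\langle v_b,w_t\rangle-2\gamma\big)_+^2 .$$

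Its output is the part of $\frac12(\langle v_a,w_{t-1}\rangle-\langle v_b,w_t\rangle)$ that is linear in $w$. This fixes the inputs. We call the samples with first index $t$ *group $t$*.

Only the coefficients are hidden. Let $\varepsilon=\gamma^2/(32B)$. Draw independent uniform maps $\pi_t:[N]\to[N]$ and standard Gaussians $\xi_{tab}$, and set

$$m_{tab}=\tfrac12\mathbf 1[\pi_t(a)=b]+\varepsilon+\varepsilon^2\xi_{tab}.$$

With probability $1-o(1)$, all $|\xi_{tab}|\le1/\varepsilon$, and then the losses satisfy our assumptions. On other outcomes we extend the optimizer's behavior arbitrarily.

**An accurate solution identifies the end of a path.** Assume all $|\xi_{tab}|\le1/\varepsilon$. Put $a_0=1$ and $a_t=\pi_t(a_{t-1})$. At the point $w_t=v_{a_t}$, every sample with $b=\pi_t(a)$ has loss zero, and every other sample has loss at most $\varepsilon$.

An output $\hat w$ with error at most $\varepsilon$ therefore has $\mathcal L(\hat w)\le\gamma^2/(16B)$. The samples $(t,a_{t-1},a_t)$ then give

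$$\langle v_{a_t},\hat w_t\rangle\ge\langle v_{a_{t-1}},\hat w_{t-1}\rangle-3\gamma .$$

Hence $\langle v_{a_M},\hat w_M\rangle\ge13/16$. No second index can satisfy this, because $|v_a+v_b|\le\sqrt{2+2\gamma}<13/8$. So $\hat w$ determines $a_M$. It remains to show that $a_M$ can be guessed only with probability $o(1)$.

**Each group leaks little information.** Fix the optimizer's seed. Strengthen the oracle by revealing each group's contribution to the loss, the gradient and the requested sums. Let $\Pi_s$ be the transcript of the first $s$ passes. A group's message depends only on its own hidden variables and the earlier transcript. By induction, the groups are independent given $\Pi_s$.

Condition on all groups except $t$. After orthonormalizing and padding, group $t$ answers $J=T(2d_0+1)$ adaptive orthonormal linear measurements of $m_t=(m_{tab})_{a,b}$. It also sends $J'=O(Td^2)$ bits.

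Given $\pi_t$, the joint density of the measurements together with any fixed bit string is at most $\varepsilon^{-2J}$. To see this, run the protocol with that string substituted for the true bits. Each measurement then has fresh Gaussian noise of standard deviation $\varepsilon^2$. Requiring the true bits to match can only lower the density.

Compare with the reference law under which the measurements are independent $\mathcal N(0,N^2)$ variables and the bits are uniform. Mutual information is at most the expected divergence from any reference law. The squared measurements sum to at most $|m_t|^2$, and $\mathbb E|m_t|^2\le N^2$. Since $\pi_t$ is independent of the other groups, removing the conditioning does not increase the information. Thus

$$I(\pi_t;\Pi_T)\le I_0:=O\big(J\log(N/\varepsilon)+J'\big)=O(T^7\log^2T).$$

Call $(t,a)$ *exposed at time $s$* if, given $\Pi_s$, the true value of $\pi_t(a)$ has posterior probability above $8/N$. For a distribution $\rho$ on $[N]$,

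$$\mathrm{KL}(\rho\,\|\,\text{uniform})=\frac1N\sum_bf(N\rho_b),\qquad f(r)=r\log r-r+1 .$$

Here $f\ge0$, and $f(r)\ge r$ for $r\ge8$. So $(t,a)$ is exposed with probability at most $I(\pi_t(a);\Pi_s)$. The entries of $\pi_t$ are independent, so the expected number of exposed entries in group $t$ is at most $I_0$.

**The path stays ahead of the optimizer.** Let $\mathcal E_t$ be the event that $(t,a_{t-1})$ is exposed at time $t-1$. Then $\Pr(\mathcal E_1)=0$.

For $t\le T$, condition on $\Pi_{t-1}$ and on all groups except $t$. This determines $a_{t-1}$. By conditional independence, it also determines which entries of group $t+1$ are exposed at time $t$, and it leaves the posterior of $\pi_t$ unchanged. For each $b$, the event that $a_t=b$ and $\mathcal E_t$ fails has conditional probability at most $8/N$. Summing over the exposed entries gives

$$\Pr(\mathcal E_{t+1}\setminus\mathcal E_t)\le8I_0/N .$$

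Hence $\Pr(\mathcal E_M)\le8TI_0/N=o(1)$. The same conditioning, with $t=M$, shows that a guess based on $\Pi_T$ equals $a_M$ while $\mathcal E_M$ fails with probability at most $8/N$.

The optimizer therefore reaches error $\varepsilon$ with probability $o(1)$. Averaging over its seed and fixing a valid instance completes the proof. ∎
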